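\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[a4paper,margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Trapping Exponents of Degenerate Saddle Points\\ in Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the iteration $X_{n+1}-X_n=(-\nabla V(X_n)+\xi_{n+1})/n^{\gamma}$ with standard Gaussian noise, and ask for which $\gamma\in(1/2,1)$ it converges to a given isolated saddle point with positive probability. For saddles of finite order on the line, Karatapanis showed that the answer is given by a threshold.

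We prove that in higher dimension the answer can be almost any set. A subset of $(1/2,1)$ is the set of trapping exponents of an isolated saddle of a smooth function if and only if it is a countable union of closed sets, and every such set occurs in the plane. Moreover, every finite union of open intervals with rational endpoints in $(1/2,2/3)$ is the set of trapping exponents of an isolated saddle of a polynomial.
\end{abstract}

\section{Introduction}

Let $V:\RR^d\to\RR$ be a $C^2$ potential with an isolated critical point at the origin. Stochastic gradient descent (SGD) is the process
\begin{equation}\label{eq:sgd}
X_{n+1}=X_n+a_n\bigl(-\nabla V(X_n)+\xi_{n+1}\bigr),\qquad a_n=n^{-\gamma},\quad \gamma\in(1/2,1).
\end{equation}
Throughout, the $\xi_n$ are independent standard Gaussian vectors, independent of $X_1$. We are interested in the set of \emph{trapping exponents}
$$\T(V)=\{\gamma\in(1/2,1):\ \PP(X_n\to0)>0\}.$$
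It does not depend on $X_1$, because the law of $X_2$ is equivalent to Lebesgue measure. When the origin is a saddle, $\T(V)$ is the set of schedules under which SGD can get stuck there.

If the Hessian at the origin has a negative eigenvalue, then $\T(V)$ is empty. Results of this kind go back to Pemantle \cite{P90} and Brandi\`ere and Duflo \cite{BD}; see \cite{Ben,MHKC,RT} for later versions. The degenerate case first came up for the urns of Hill, Lane and Sudderth \cite{HLS}. There Pemantle \cite{P91} found that a point which attracts from one side and repels on the other may or may not be a limit. Karatapanis \cite{Kar} then determined the role of the step size. For a one-dimensional drift comparable to $|x|^k$, $k>1$, with Brownian or bounded noise, he showed that the saddle is avoided when $\gamma<\frac12+\frac1{2k}$ and can be the limit when $\gamma>\frac12+\frac1{2k}$.

The explanation in \cite{Kar} is a competition between the mean flow and the remaining variance $\sum_{i\ge n}a_i^2$. Lowering $\gamma$ leaves more noise in the system, and more noise makes escape easier. Nothing in this explanation refers to the dimension, so it suggests three questions.
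\begin{enumerate}
\item Does every isolated saddle in $\RR^d$ have a threshold exponent?
\item If not, which sets arise as $\T(V)$?
\item Is there a threshold at least when $V$ is a polynomial?
\end{enumerate}
We answer the second question completely, and the first and third in the negative.

It is known that noise can lead SGD to a point that is not a minimizer. In \cite{ZLSU,CKYG} this is caused by noise that degenerates at the point, and in \cite{Li} attraction to such a point is caused by discrete steps on a nonsmooth objective. Here the noise is additive and isotropic, and the potential is smooth. We do not know of an earlier published example in which trapping fails to be monotone in $\gamma$.

\subsection{Results for the smooth model}

\begin{thm}\label{thm:smooth}
For a set $S\subset(1/2,1)$ the following are equivalent.
\begin{enumerate}
\item $S$ is a countable union of closed sets.
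\item $S=\T(V)$ for some $d$ and some $V\in C^2(\RR^d)$ with an isolated critical point at the origin.
\item $S=\T(V)$ for some $V\in C^\infty(\RR^2)$ with $\nabla V(0)=0$ and $\partial_xV>0$ on $\RR^2\setminus\{0\}$.
\end{enumerate}
\end{thm}

The sign condition in part 3 is the planar form of the assumption made in \cite{Kar}. It makes the origin a saddle and the only critical point. Thus there is a smooth saddle in the plane that traps SGD for exactly one exponent, another that traps it exactly on a Cantor set, and another that traps it exactly when $\gamma$ is rational. No isolated saddle traps it exactly when $\gamma$ is irrational.

The idea is that a gradient system can measure its own noise. If a coordinate is strongly contracted and then expanded by a known factor, it ends far from its starting point precisely when the noise exceeds a known level. This effect is familiar from delayed bifurcations \cite{BG}. A second measurement, repeated in the manner of a Brownian ratchet \cite{Rei}, undoes the first when the noise is larger still. Together they form a filter that ejects the process for one window of exponents. We place infinitely many filters on the way to the saddle.

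\subsection{Results for the polynomial model}

The potentials of Theorem \ref{thm:smooth} vanish to infinite order at the origin. The next theorem shows that the threshold also fails for saddles of finite order.

\begin{thm}\label{thm:poly}
Let $S$ be a finite union of open intervals with rational endpoints in $(1/2,2/3)$. There are $d$ and a polynomial $V$ on $\RR^d$, with rational coefficients and an isolated saddle at the origin, such that $\T(V)=S$.
\end{thm}

So, as $\gamma$ varies, a single polynomial saddle can pass between being avoided and being a trap arbitrarily many times. We do not claim to describe all the sets that arise from polynomials. The value $2/3$ enters because our building block is the quartic
$$\tfrac14|y|^4+\tfrac c2|y|^2|z|^2 .$$
Heuristically, this block behaves as follows. When the mean flow dominates, $z$ can be dragged to zero together with $y$ if $c>1$. When the noise dominates, $y$ reaches equilibrium and exerts an entropic force on $z$, which holds $z$ near zero if $\dim y>\dim z$. The two criteria are unrelated, so we can make a block that holds $z$ only at low noise, and another that holds $z$ only at high noise. A slowly decaying prefactor sets the exponent at which each block switches, and a product term combines the blocks.

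Noise-induced forces along flat directions are studied in \cite{Katz,LWA,Lar}. We also use the fact that the gradient flow of $|y|^2|z|^2$ conserves $|z|^2-|y|^2$, which is the balancing law of \cite{DHL}.

Section \ref{sec:prelim} collects general tools. Theorem \ref{thm:smooth} is proved in Section \ref{sec:smooth}, and Theorem \ref{thm:poly} in Section \ref{sec:poly}.

\section{Preliminary results}\label{sec:prelim}

We write $\mathscr F_n$ for the natural filtration, $\EE_n$ for expectation given $\mathscr F_n$, and
$$t_n=\sum_{i<n}a_i,\qquad s_n=\sum_{i\ge n}a_i^2,\qquad M_n=\sum_{i\ge n}a_i\xi_{i+1}.$$
Then $t_n\asymp n^{1-\gamma}$ and $s_n\asymp n^{1-2\gamma}$. More precisely, $t_n\le\min\{2\sqrt n,\,n^{1-\gamma}/(1-\gamma)\}$ and $s_n\ge n^{1-2\gamma}$. The vector $M_n$ is Gaussian with covariance $s_nI$ and is independent of $\mathscr F_n$. The letter $C$ denotes constants that may change from line to line.

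For $n\ge2$, $X_n$ has a positive density. To prove $\gamma\in\T(V)$ it is therefore enough to find one time $n_0\ge 2$, and a nonempty open set of positions at that time, from which $X_n\to0$ with positive probability.

In this section $\N$ is a closed ball around the origin containing no other critical point of $V$.

\begin{lemma}\label{lem:conv}
Almost surely, if $X_n\in\N$ for all large $n$, then $X_n\to0$.
\end{lemma}
\textbf{Proof:} By \cite[Proposition 3]{BT}, if $V$ is bounded below and $\nabla V$ is Lipschitz, then $\nabla V(X_n)\to0$ a.s. For each $n_0$, apply this to the recursion started from $X_{n_0}$ at time $n_0$, with $V$ replaced by a compactly supported $C^2$ function that agrees with it near $\N$. \done

\begin{prop}\label{prop:Fsigma}
$\T(V)$ is a countable union of closed sets.
\end{prop}
\textbf{Proof:} For fixed noise, each $X_n$ is continuous in $\gamma$. Hence the indicator of the event $\{X_n\in\N\ \forall n\ge n_0\}$ is upper semicontinuous in $\gamma$. By Fatou's lemma, so is its probability $p_{n_0}(\gamma)$. By Lemma \ref{lem:conv}, $\T(V)=\bigcup_{n_0,k}\{p_{n_0}\ge1/k\}$. Each of these sets is closed in $(1/2,1)$, hence a countable union of compact sets. \done

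The next three lemmas are used for the polynomial model.

\begin{lemma}\label{lem:super}
Let $F_n\ge0$ be adapted and finite. Almost surely, if $\EE_nF_{n+1}\le F_n$ for all large $n$, then $F_n$ is bounded.
\end{lemma}
\textbf{Proof:} Start at time $n_0$ and stop when the inequality first fails. Given $\mathscr F_{n_0}$, the stopped process is a nonnegative supermartingale, so it converges. Take the union over $n_0$. \done

For a function $\varphi$ we write $D_\varphi=\nabla\varphi\cdot\nabla V$ for its rate of decrease along the mean flow.

\begin{lemma}\label{lem:noise}
Let $\varphi$ be a polynomial of degree at most two, and let $0<\delta<\gamma-1/2$. There are random variables $\zeta_n$ such that, whenever $X_n\in\N$,
$$\varphi(X_{n+1})-\varphi(X_n)=-a_nD_\varphi(X_n)+\zeta_n-\zeta_{n+1}.$$
The probability that $|\zeta_n|\le n^{-\delta}$ for all $n\ge n_0$ tends to one as $n_0\to\infty$, uniformly in $X_{n_0}$. In particular, a.s.\ this bound holds for all large $n$.
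\end{lemma}
\textbf{Proof:} On $\{X_i\in\N\}$ we have
$$\varphi(X_{i+1})-\varphi(X_i)+a_iD_\varphi(X_i)=a_i\nabla\varphi(X_i)\cdot\xi_{i+1}+O\bigl(a_i^2(1+|\xi_{i+1}|^2)\bigr).$$
Let $\zeta_n$ be the sum of these terms over the $i\ge n$ with $X_i\in\N$. The inequalities of Burkholder and Minkowski give $\|\zeta_n\|_p\le C_p\sqrt{s_n}$ for every $p\geq 2$. Now use Markov's inequality with $p$ large, and sum over $n\ge n_0$. \done

The following comparison result is deterministic.

\begin{lemma}\label{lem:barrier}
Let $b,q>0$, $0<\delta<\gamma$ and $b_n=b\,t_n^{-q}$, and assume $n^{-\delta}=o(b_n)$. Suppose that for $n_0\le n<n_1\le\infty$,
$$U_{n+1}-U_n=-a_nD_n+\zeta_n-\zeta_{n+1},\qquad |D_n|\le C,$$
where $|\zeta_n|\le n^{-\delta}$ for all $n\ge n_0$. If $n_0$ is large enough in terms of $b,q,\delta,\gamma,C$, the following hold.
\begin{enumerate}
\item Suppose $D_n\ge2qU_n/t_n$ whenever $U_n\ge b_n/2$. If $U_{n_0}\le b_{n_0}/2$, then $U_n\le2b_n$ for $n_0\le n\le n_1$. If $n_1=\infty$, then $U_n\le 2b_n$ for all large $n$, whatever $U_{n_0}$ is.
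\item Suppose $D_n\le qU_n/(2t_n)$ whenever $0<U_n\le2b_n$. If $U_{n_0}\ge2b_{n_0}$, then $U_n\ge b_n/2$ for $n_0\le n\le n_1$. If $n_1=\infty$ and $n^\delta U_n\to\infty$, then $U_n\ge b_n/2$ for all large $n$, whatever $U_{n_0}$ is.
\end{enumerate}
\end{lemma}
\textbf{Proof:} Put $\hat U_n=U_n+\zeta_n$. Then
$$\hat U_{n+1}-\hat U_n=-a_nD_n=o(b_n),\qquad b_{n+1}-b_n=-(1+o(1))\,qa_nb_n/t_n.$$
At a step where $\hat U_n$ crosses $b_n$ we have $U_n=(1+o(1))b_n$. Comparing the two increments rules out an upward crossing in case 1 and a downward crossing in case 2. This proves the first assertion of each part.

For the second assertions, it remains to show that $\hat U_n$ cannot stay on the wrong side of $b_n$ forever. In case 1, if $\hat U_n>b_n$ for all large $n$, then $\hat U_{n+1}\le(1-\frac32qa_n/t_n)\hat U_n$, so $\hat U_n=o(b_n)$. In case 2, if $\hat U_n<b_n$ for all large $n$, then $\hat U_{n+1}\ge(1-\frac34qa_n/t_n)\hat U_n>0$, so $\hat U_n/b_n\to\infty$. Both are contradictions. \done

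\section{The smooth model}\label{sec:smooth}

\subsection{Introduction}

In Theorem \ref{thm:smooth}, part 3 trivially implies part 2, and part 2 implies part 1 by Proposition \ref{prop:Fsigma}. We now fix a countable union $S$ of closed sets and construct the planar potential. We write $X=(x,y)$.

\medskip\noindent\emph{The windows.} Write $(1/2,1)\setminus S=\bigcap_kO_k$ with $O_k$ open and decreasing. Adding the interval $(\frac12,\frac12+\frac1{k+2})$ to $O_k$, we may assume $O_k\neq\emptyset$. Cover each $O_k$ by countably many compact intervals $I$. Enlarge these to open intervals $I'\subset O_k$, making the choices so that each point lies in only finitely many of the $I'$. List all the pairs, for all $k$, as $(I_j,I_j')_{j\ge1}$. Then
\begin{equation}\label{eq:windows}
\begin{aligned}
\gamma\notin S&\ \Longrightarrow\ \gamma\in I_j\text{ for infinitely many }j,\\
\gamma\in S&\ \Longrightarrow\ \gamma\in I'_j\text{ for only finitely many }j.
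\end{aligned}
\end{equation}
Let $\mathcal K_j\supset I_j$ be compact intervals increasing to $(1/2,1)$. We measure the noise by the increasing function
$$\nu=\nu(\gamma)=\frac{\gamma-1/2}{1-\gamma}.$$

\noindent\emph{The potential.} Fix three smooth functions on $\RR$:
\begin{itemize}
\item $\chi\ge0$ is supported in $[-1,1]$ and has integral one;
\item $\omega$ is even, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$;
\item $\phi$ is even and convex, vanishes on $[0,\frac12]$, and has $\phi'=1$ on $[1,\infty)$.
\end{itemize}
Put $\kappa=1/(20\|\chi'\|_\infty)\le 1/20$, $\rho=\kappa/60$ and $r_j=(\rho/20)^j$. Let $v_j=e^{-L_j}$, where the $L_j$ are large numbers to be chosen, with $L_{j+1}\ge L_j+2$. Define
\begin{equation}\label{eq:Vsmooth}
V(x,y)=x\,g(|X|)+\sum_{j\ge1}v_jw_j(x,y),\qquad g(s)=\sum_{j\ge1}(v_j-v_{j+1})\Bigl(1-\omega\Bigl(\frac{s}{\rho r_j}\Bigr)\Bigr).
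\end{equation}
The function $g$ is positive and nondecreasing on $(0,\infty)$, and equals $v_j$ on $[\rho r_j,10r_j]$. The \emph{filter} $w_j$ will be supported in the box $[r_j,2r_j]\times[-r_j,r_j]$. Hence $V=v_j(x+w_j)$ on the annulus $\rho r_j\le|X|\le10r_j$.

\medskip\noindent\emph{The filters.} Fix $j$ and drop it from $r_j,v_j,L_j$. Choose $0<c_1<c_2$ with $\nu(I_j)\subset(c_1,c_2)$ and $[c_1,c_2]\subset\nu(I_j')$, and put $c=2c_2$. Fix points $1.6r>p_1>\dots>p_{2j+3}>1.4r$. The filter $w_j$ is the sum of the following pieces, listed in the order in which the process meets them:
\begin{align*}
\text{the funnel}\quad&\kappa\,\chi\bigl(10(x-1.8r)/r\bigr)\,L^{-2}\phi(L^2y)\,\omega(y/r),\\
\text{the kicks}\quad&L^{-2}\chi\bigl(L(x-p_i)\bigr)\,\psi_i(L^2y),\qquad 1\le i\le2j+3,\\
\text{the ejector}\quad&-\kappa\,\chi\bigl(10(x-1.2r)/r\bigr)\,L^{-2}\phi(L^2y)\,\omega(y/r).
\end{align*}
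The $\psi_i$ are even, smooth, compactly supported and independent of $L$. They satisfy
$$\begin{array}{lll}
i=1:&\psi_i'(\theta)=c\theta\text{ on }[0,3];&\\[2pt]
i=2:&\psi_i'(\theta)=-c_2\theta\text{ on }[0,1],&\psi_i'=0\text{ on }[2,\infty);\\[2pt]
i=3:&\psi_i'(\theta)=c\theta\text{ on }[0,\frac14],&\psi_i'(\theta)=c(\theta-5)\text{ on }[\frac13,9];\\[2pt]
i\ge4\text{ even}:&\psi_i'(\theta)=-c_1(\theta-5)\text{ on }[4,6],&\psi_i'=0\text{ on }[0,3]\cup[7,\infty);\\[2pt]
i\ge5\text{ odd}:&\psi_i'(\theta)=c\theta\text{ on }[0,4.6],&\psi_i'(\theta)=c(\theta-5)\text{ on }[4.8,9].
\end{array}$$

For large $L$ the pieces have disjoint supports in the box. The $x$-derivative of a kick is $O(1/L)$. Those of the funnel and the ejector are at most $1/2$ in absolute value, by the choice of $\kappa$. The $j$th terms in \eqref{eq:Vsmooth} vanish near the origin, and their $C^j$ norm on the unit disc is at most $C_jL_j^{2j}e^{-L_j}$. We always take $L_j$ so large that this is at most $2^{-j}$ and $|\partial_xw_j|\le1/2$. Then $V$ is smooth and even in $y$, its gradient is bounded, all its derivatives vanish at the origin, and
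\begin{equation}\label{eq:mono}
\partial_xV\ge g(|X|)/2>0\qquad\text{for }X\ne0.
\end{equation}

\subsection{Analysis of $X_n$ inside one filter}

Call a state $(n,X)$ \emph{$j$-admissible} if $r_j\le v_jt_n\le1$ and $4r_j\le|X|\le5r_j$. Call it \emph{$j$-aligned} if in addition $x>0$ and $|y|\le\rho r_j$. The main result of this subsection is the following.

\begin{prop}\label{prop:filter}
If $L_j$ is large enough, the following hold whatever the other $L_i$ are.
\begin{enumerate}
\item Let $\gamma\in I_j$. From any $j$-admissible state, $\PP(X_n\to0)\le3/4$.
\item Let $\gamma\in\mathcal K_j\setminus I_j'$. From any $j$-aligned state, with probability at least $1-2^{1-j}$, the process reaches a $(j+1)$-aligned state without leaving $\{|X|\le6r_j\}$.
\end{enumerate}
\end{prop}

We prove it at the end of the subsection. We let $L=L_j\to\infty$ with $j$ fixed. All estimates are uniform in the permitted values of $\gamma$, in the other $L_i$, and in the admissible starting state $(n_0,X_{n_0})$.

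Since $t_{n_0}\asymp e^L$, the noise that remains has size $\sigma:=n_0^{1/2-\gamma}\asymp e^{-\nu L}$. By Kolmogorov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:quiet}
\Bigl|\sum_{i=n}^{n'}a_i\xi_{i+1}\Bigr|\le L\sigma\qquad\text{for all }n'\ge n\ge n_0 .
\end{equation}
We work on this event. Put $\theta_n=L^2y_n$. The steps of $\theta_n$ and its accumulated noise are $o(1)$. So neither $\theta_n$ nor $y_n$ can cross a fixed interval on which its drift is zero or opposes the crossing. We refer to this as the \emph{no-crossing rule}.

In the annulus, $x_n$ decreases, up to noise, at a speed between $v/2$ and $3v/2$ in the time $t_n$. Thus all the indices $n$ met while crossing the box are comparable to $n_0$. Comparison with an integral shows that over a passage through the funnel or the ejector, centered at $p$,
\begin{equation}\label{eq:push}
\sum_n a_nv\kappa\,\chi\bigl(10(x_n-p)/r\bigr)\ge(1-o(1))\frac{\kappa r}{15}=(4-o(1))\rho r.
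\end{equation}

Suppose now that $x_{n_0}>3r$. Let $m$ and $m'$ be the first times at which $x_n\le1.65r$ and $x_n\le1.35r$. For $m\le n<m'$,
\begin{equation}\label{eq:theta}
\theta_{n+1}=\theta_n-\sum_id_{i,n}\psi_i'(\theta_n)+L^2a_n\xi^y_{n+1},\qquad d_{i,n}=a_nvL^2\chi\bigl(L(x_n-p_i)\bigr),
\end{equation}
where $\xi^y$ is the second coordinate of $\xi$. During this period $\partial_xV=v(1+O(1/L))$, and the noise in $x_n$ is exponentially small in $L$. A Riemann sum therefore gives
$$\sum_nd_{i,n}=(1+o(1))L,\qquad \max_nd_{i,n}=o(1).$$
Also $x_n=1.65r-v(t_n-t_m)+O(1/L)$. Hence $d_{i,n}=0$ outside the time interval
$$W_i=\{n:\ |1.65r-v(t_n-t_m)-p_i|\le L^{-3/4}\}.$$

The $W_i$ are determined by $\mathscr F_m$. Each contains $O(L^{-3/4}n_0)$ steps, and the number of steps between consecutive ones is comparable to $n_0$. Let $\Gamma_i$ be the sum of the noise terms in \eqref{eq:theta} between $W_i$ and $W_{i+1}$, and let
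$$\varsigma=L^2\sigma=e^{-(\nu+o(1))L}.$$
Given $\mathscr F_m$, the $\Gamma_i$ are independent centered Gaussians with standard deviations comparable to $\varsigma$. By Kolmogorov's inequality again, with probability $1-o(1)$,
\begin{equation}\label{eq:gaps}
L^{-1/8}\varsigma\le|\Gamma_i|\le L\varsigma,\qquad
\Bigl|\sum_{n\in W}L^2a_n\xi_{n+1}^y\Bigr|\le L^{-1/4}\varsigma
\end{equation}
for all $i$ and all subintervals $W\subset W_i$.

\begin{lemma}\label{lem:kicks}
Assume \eqref{eq:quiet} and \eqref{eq:gaps}. Let $\theta^*$ be any solution of \eqref{eq:theta}, with the same $d_{i,n}$ and the same noise, such that $|\theta^*_m|\le2$.
\begin{enumerate}
\item If $\gamma\in I_j$, then $\theta^*_{m'}=5\operatorname{sign}(\Gamma_1)+o(1)$.
\item If $\gamma\in\mathcal K_j\setminus I_j'$, then $\theta^*_{m'}=o(1)$, unless $\Gamma_1,\Gamma_3,\dots,\Gamma_{2j+1}$ all have the same sign.
\end{enumerate}
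\end{lemma}
\textbf{Proof:} Suppose that a kick starts from the value $\theta$ in an interval on which $\psi_i'(\cdot)=\lambda(\cdot-p)$. Let $\Pi_n$ be the product of the factors $1-\lambda d_{i,n'}$ over $n'<n$. It is monotone in $n$, and its final value is $e^{-(\lambda+o(1))L}$. Solving the linear recursion and summing by parts, we get
\begin{equation}\label{eq:linear}
|\theta_n^*-p-\Pi_n(\theta-p)|\le2L^{-1/4}\varsigma\max(1,\Pi_n)
\end{equation}
up to the time when $\theta^*$ leaves that interval. This has three consequences.

(a) Suppose an odd kick starts in a fixed compact part of the interior of an interval containing $p$ on which $\psi_i'(\cdot)=c(\cdot-p)$. Then it ends within $e^{-(c-o(1))L}+2L^{-1/4}\varsigma$ of $p$. The next kick starts from this position plus $\Gamma_i$.

(b) Suppose that next kick expands around $p$ at a rate $c'\in\{c_1,c_2\}$ with $c'<\nu$. It starts within $e^{-(\min(c,\nu)-o(1))L}$ of $p$, so by \eqref{eq:linear} it ends at $p+o(1)$.

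(c) Suppose instead that $c'>\nu$. Then $c>\nu$, so $\Gamma_i$ dominates the error in (a) and the error in \eqref{eq:linear}. Since $e^{(c'+o(1))L}|\Gamma_i|\to\infty$, the solution leaves $[p-1,p+1]$ on the side given by the sign of $\Gamma_i$. By the no-crossing rule it ends on that side, at distance at least $1/2$ from $p$.

In all the cases of the lemma, $\nu$ is bounded away from $c_1$ and $c_2$. The first kick brings $\theta^*$ to $0$ in the sense of (a).

If $\nu>c_2$, the second kick leaves it at $o(1)$ by (b). All later kicks contract near $0$ or vanish there, so it stays at $o(1)$.

If $\nu<c_2$, assume by symmetry that $\Gamma_1>0$. By (c) and the no-crossing rule, the second kick ends in $[\frac12,3]$. The third kick then brings $\theta^*$ to $5$. If $\nu>c_1$, it stays at $5+o(1)$ through all later kicks, by (a) and (b). This proves part 1.

Finally let $\nu<c_1$, and suppose an odd kick $i\ge3$ has brought $\theta^*$ to $5$. If $\Gamma_i>0$, kick $i+1$ ends in $[5.5,8]$, and kick $i+2$ brings it back to $5$. If $\Gamma_i<0$, kick $i+1$ ends in $[2,4.5]$, and kick $i+2$ brings it to $0$, where it stays. This proves part 2. \done

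\noindent\textbf{Proof of Proposition \ref{prop:filter}:} For part 1, note that if $x_n\le-r$ at some time, then $x_n\le-r/2$ from then on, by \eqref{eq:mono} and \eqref{eq:quiet}. So it suffices to reach $\{x\le-r\}$ with probability at least $1/2-o(1)$.

If $-r<x_{n_0}\le3r$, then $|y_{n_0}|\ge2r$. The process misses the box and moves horizontally through the annulus to $\{x\le-r\}$.

If $x_{n_0}>3r$, condition on $\mathscr F_m$ and assume by symmetry that $\theta_m\ge0$. The right side of \eqref{eq:theta} is increasing in $\theta_n$, because the $d_{i,n}$ are $o(1)$. Hence $\theta_n\ge\theta_n^*$, where $\theta^*_m=0$. By Lemma \ref{lem:kicks}, $\theta_{m'}\ge4$ with probability at least $1/2-o(1)$. The ejector pushes $y$ upward as long as $L^{-2}\le y\le r/2$. By \eqref{eq:push} and the no-crossing rule, the process leaves the ejector with $3\rho r\le y\le 6r$. It then moves horizontally to $\{x\le-r\}$, missing the disc $|X|<\rho r$. This proves part 1.

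For part 2, the process enters the funnel with $|y|\le\rho r+o(1)$. By \eqref{eq:push} it reaches $\{|\theta|\le1\}$, and by the no-crossing rule $|\theta_m|\le2$. By Lemma \ref{lem:kicks}, $\theta_{m'}=o(1)$ with probability at least $1-2^{-j}-o(1)$. In that case the ejector has no effect.

Beyond the box, and as long as $|X|\ge4r_{j+1}$, the potential is $xg(|X|)$. For $x>0$ its drift pushes $y$ toward zero, so $y_n$ remains $o(1)$. By \eqref{eq:mono}, the process reaches $\{|X|\le5r_{j+1}\}$ at a first time $n_1$. Its steps are $o(1)$, so at that time $x>0$, $|X|\ge4r_{j+1}$ and $|y|\le\rho r_{j+1}$.

It remains to check the timing. The process has moved from $x=9r_{j+1}$ to $x=5r_{j+1}$ at speed $v_{j+1}$, which gives $v_{j+1}t_{n_1}\ge r_{j+1}$. Since time $n_0$ it has covered a distance less than $6r$ at speed at least $v_{j+1}/2$, which gives $v_{j+1}t_{n_1}\le e^{-2}+12r\le1$. So $(n_1,X_{n_1})$ is $(j+1)$-aligned. \done

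From now on the $L_j$ are fixed so that Proposition \ref{prop:filter} holds for every $j$.

\subsection{Analysis of $X_n$ when $\gamma\notin S$}

\begin{thm}\label{thm:smoothN}
If $\gamma\notin S$, then $\PP(X_n\to0)=0$.
\end{thm}

We first show that a convergent path has to meet all but finitely many filters at the right time. Let $\tau_j=\inf\{n\ge2:|X_n|\le5r_j\}$. Since a.s.\ $X_n\ne0$ for all $n\ge2$, we have $\tau_j\to\infty$.

\begin{lemma}\label{lem:adm}
Almost surely on $\{X_n\to0\}$, the state $(\tau_j,X_{\tau_j})$ is $j$-admissible for all large $j$.
\end{lemma}
\textbf{Proof:} Let $\hat X_n=(\hat x_n,\hat y_n)=X_n+M_n$, so that $\hat X_{n+1}=\hat X_n-a_n\nabla V(X_n)$. Fix $0<2\epsilon<\gamma-1/2$. Since $M_n$ is Gaussian and independent of $X_n$, the Borel--Cantelli lemma gives, a.s.\ for large $n$,
$$|M_n|\le n^{-2\epsilon},\qquad|\hat X_n|>n^{-3}.$$
For large $n$, the step of $\hat X_n$ has length at most $n^{-\epsilon}$. When $|\hat X_n|\le2n^{-\epsilon}$ it has length at most $n^{-5}$, because $V$ vanishes to infinite order. So once $|\hat X_n|\ge n^{-\epsilon}$ holds at a large time, it holds forever. If it failed at all large times, we would have $|\hat X_n|\le\sum_{i\ge n}i^{-5}<n^{-3}$. Hence it holds eventually, and
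$$\sup_{i\ge n}|M_i|+|X_{n+1}-X_n|=o(|X_n|).$$

In particular $|X_{\tau_j}|\ge4r_j$ for large $j$. Consider the period between $\tau_j$ and the last earlier time at which $|X_n|\ge9r_j$. During it the noise is $o(r_j)$ and $|\nabla V|=v_j$. Therefore $v_jt_{\tau_j}\ge r_j$.

Finally, $\hat x_n$ decreases to zero. By \eqref{eq:mono}, it decreases by at least $a_nv_j/2$ at each step $2\le n<\tau_j$. So $v_j(t_{\tau_j}-t_n)\le2\hat x_n$ for every fixed $n\ge2$. Letting $j\to\infty$ and then $n\to\infty$ gives $v_jt_{\tau_j}\to0$. \done

\noindent\textbf{Proof of Theorem \ref{thm:smoothN}:} Let $\mathcal C=\{X_n\to0\}$. By L\'evy's zero--one law, $\PP(\mathcal C\mid\mathscr F_n)\to1$ a.s.\ on $\mathcal C$. On the other hand, \eqref{eq:windows}, Lemma \ref{lem:adm} and Proposition \ref{prop:filter} show that, a.s.\ on $\mathcal C$, $\PP(\mathcal C\mid\mathscr F_n)\le3/4$ for infinitely many $n$. Hence $\PP(\mathcal C)=0$. \done

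\subsection{Analysis of $X_n$ when $\gamma\in S$}

\begin{thm}\label{thm:smoothC}
If $\gamma\in S$, then $\PP(X_n\to0)>0$.
\end{thm}
\textbf{Proof:} By \eqref{eq:windows}, there is $j_0\ge2$ such that $\gamma\in\mathcal K_j\setminus I_j'$ for all $j\ge j_0$. The process visits a $j_0$-aligned state with positive probability. From there, by Proposition \ref{prop:filter} and the strong Markov property, it passes through $j$-aligned states for all $j\ge j_0$ with probability at least $\prod_{j\ge j_0}(1-2^{1-j})>0$, staying in $\{|X|\le6r_j\}$ after the $j$th of them. On this event $X_n\to0$. \done

Theorems \ref{thm:smoothN} and \ref{thm:smoothC}, together with \eqref{eq:mono}, complete the proof of Theorem \ref{thm:smooth}.

\section{The polynomial model}\label{sec:poly}

\subsection{Introduction}

The notation of Section \ref{sec:smooth} is no longer in force. Write $S=\bigcup_{i=1}^J(\gamma_{2i-1},\gamma_{2i})$, where $J\ge1$ and empty intervals are allowed. Put
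$$\theta_j=\frac{2-3\gamma_j}{1-\gamma_j}\in(0,1),\qquad 1\le j\le 2J.$$
We choose the parameters in the following order.
\begin{itemize}
\item $l$ is an even integer with $\gamma_0:=\frac12+\frac1{2l}<\min_{j\ge1}\gamma_j$, and $\delta=\frac1{2l}$. Note that $1-\theta_j>4\delta$.
\item $N=6l+1$, $K=2NJ$ and $\eta=4/K$. Note that $(N-1)\delta=3$ and $\eta<\delta$.
\item $k$ is an integer such that every $k\theta_j$ is an integer at least $4K+2$, and $H=64^k$.
\item $m=6H+8$, $A=12(108+H)/\eta$ and $c_*=\min\{1/(8H^2),\,\eta/(24HA)\}$.
\end{itemize}
The last two constants are chosen so that
\begin{equation}\label{eq:Ac}
\frac{w+108-w^2/H}{A+w}+2c_*Hw\le\frac\eta6\qquad\text{for all }w\ge0.
\end{equation}
Indeed, the fraction is at most $\frac\eta{12}-\frac{w^2}{2H(A+w)}$. For $w\le A$ we have $2c_*Hw\le\eta/12$, and for $w\ge A$ we have $2c_*Hw\le\frac{w^2}{2H(A+w)}$.

The variables are a scalar $u$, a \emph{clock} $x\in\RR^3$, and $2J$ \emph{blocks} $(y_j,z_j)$. Their dimensions and coefficients are
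$$j\text{ odd}:\ y_j\in\RR,\ z_j\in\RR^m,\ c_j=4;\qquad\quad j\text{ even}:\ y_j\in\RR^6,\ z_j\in\RR^3,\ c_j=c_*.$$
With $R=|x|^2$, $Y_j=|y_j|^2$ and $Z_j=|z_j|^2$, define $V$ by
\begin{equation}\label{eq:Vpoly}
2V=\frac{2u^{l+1}}{l+1}+\frac{R^{k+1}}{k+1}+\sum_{j=1}^{2J}\Bigl[R^{k\theta_j}\Bigl(\frac{Y_j^2}2+c_jY_jZ_j\Bigr)+\frac{Y_j^K}K+\frac{Z_j^{K+1}}{K+1}\Bigr]-E,
\end{equation}
where
$$E=\prod_{i=1}^J\bigl(Z_{2i-1}^N+Z_{2i}^N\bigr).$$
An odd block will be able to keep $z_j$ small exactly when $\gamma>\gamma_j$, and an even block exactly when $\gamma<\gamma_j$. The term $-E$ expels the process unless both blocks of some pair do so. The variable $u$ is the one-dimensional saddle of \cite{Kar}, and it takes care of exponents close to $1/2$.

Let $h_j=R^{k\theta_j}$ and $e_j=\partial E/\partial Z_j\ge0$. We omit the block index and the time index when there is no ambiguity. The recursion reads $x_{n+1}=(1-a_n\lambda^x)x_n+a_n\xi^x_{n+1}$, and likewise for $y$ and $z$, with
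$$\lambda^x=R^k+\sum_jk\theta_jR^{k\theta_j-1}\Bigl(\frac{Y_j^2}2+c_jY_jZ_j\Bigr),$$
$$\lambda^y=h(Y+cZ)+Y^{K-1},\qquad\lambda^z=chY+Z^K-e.$$
We will follow the quantities
$$G=R-k\sum_jY_j,\qquad Q_j=Z_j-Y_j.$$

\begin{lemma}\label{lem:algebra}
The origin is an isolated saddle of $V$. On a small enough closed ball $\N$ around it, all the rates satisfy $|\lambda|\le1/2$, we have $\lambda^x\le R^{4K}$, and
\begin{equation}\label{eq:drifts}
\begin{aligned}
D_R&\ge2R^{k+1},&D_G&\le2(2G^+)^{k+1},\\
D_Y&\ge2hY^2+2Y^K,\qquad&D_Q&\le2(2Q^+)^{K+1}-2eZ.
\end{aligned}
\end{equation}
\end{lemma}
\textbf{Proof:} The odd power of $u$ shows that the origin is not a local extremum. At a critical point $u$, $x$ and all the $y_j$ vanish, and then $Z_j^{K+1}=e_jZ_j$ for all $j$. If some $Z_j$ is positive, every pair must contain a positive $Z_j$. The smallest positive value $\mu$ then satisfies $\mu^{K+1}\ge\mu^{NJ}$, so $\mu\ge1$. Thus the origin is the only critical point in the open unit ball.

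The bounds on the rates, on $D_R=2R\lambda^x$ and on $D_Y=2Y\lambda^y$ are immediate. Since $\theta_j<1$,
$$D_G\le2R^{k+1}-2k\sum_jY_j^K.$$
Either $R\le2G$, or $R<2k\sum_jY_j$. In the second case the right side is nonpositive near the origin, because $k+1>K$. Similarly,
$$D_Q=2Z^{K+1}-2Y^K-2hY^2-2eZ.$$
Either $Z\le2Q$, or $Z<2Y$, and in the second case $Z^{K+1}\le Y^K$ near the origin. \done

When $\gamma>\gamma_0$ we have $\delta<\gamma-1/2$, and $n^{-\delta}=o(t_n^{-q})$ for every $q\le\delta$. So Lemmas \ref{lem:noise} and \ref{lem:barrier} apply to $R,G,Y,Q$ with any such $q$. In particular, \eqref{eq:drifts} shows that with $q=1/k$,
\begin{equation}\label{eq:clockbar}
\begin{aligned}
&R\text{ satisfies the drift condition of Lemma \ref{lem:barrier}(1) with }b=2,\\
&G\text{ satisfies the drift condition of Lemma \ref{lem:barrier}(2) with }b=1/32.
\end{aligned}
\end{equation}
The corresponding conclusions are $t^{-1/k}/64\le G\le R\le4t^{-1/k}$. They imply
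\begin{equation}\label{eq:clock}
H^{-1}t_n^{-\theta_j}\le h_j\le Ht_n^{-\theta_j}\qquad\text{for all }j.
\end{equation}

\subsection{Analysis of $X_n$ when $\gamma\notin S$}

\begin{thm}\label{thm:polyN}
If $\gamma\notin S$, then $\PP(X_n\to0)=0$.
\end{thm}

The proof is at the end of the subsection. The first lemma is the non-convergence result of \cite{Kar}; we include a short proof for our noise.

\begin{lemma}\label{lem:u}
If $\gamma\le\gamma_0$, then $\PP(u_n\to0)=0$.
\end{lemma}
\textbf{Proof:} The drift $-u^l$ is never positive. So, given $\mathscr F_n$, the probability of convergence to zero is at most the probability that a standard Gaussian exceeds $-u_n/\sqrt{s_n}$. By L\'evy's zero--one law, $\bar u_n:=n^{\gamma-1/2}u_n\to+\infty$ a.s.\ on $\{u_n\to0\}$.

Suppose $\bar u_n\ge3$ and $u_n\le1$. Since $\gamma\le\gamma_0$, we have $1\ge a_nu_n^{l-1}\ge\bar u_n^{l-1}/n\ge3/n$. Hence
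$$\EE_n\bar u_{n+1}^2\le\Bigl(1+\frac1n\Bigr)\Bigl(\Bigl(1-\frac3n\Bigr)\bar u_n^2+\frac1n\Bigr)\le\bar u_n^2.$$
By Lemma \ref{lem:super}, $\bar u_n$ is bounded a.s.\ on $\{u_n\to0\}$. So this event is null. \done

For the rest of the subsection $\gamma>\gamma_0$, and all statements hold almost surely on $\{X_n\to0\}$. We will use the fact that $1/|x|$ is superharmonic in $\RR^3$, so that
\begin{equation}\label{eq:newton}
\EE|x+a\xi|^{-1}\le|x|^{-1}\qquad(x\in\RR^3).
\end{equation}

\begin{lemma}\label{lem:clock}
For all large $n$, \eqref{eq:clock} holds and $Y_j\le2t_n^{-\delta}$ for all $j$.
\end{lemma}
\textbf{Proof:} Lemma \ref{lem:barrier}(1) gives $R\le4t^{-1/k}$ eventually. Since $D_Y\ge2Y^K$, it also gives $Y_j\le2t^{-1/K}$ eventually.

Suppose that $R\le3t^{-1/(2K)}$ for all large $n$. Then $\lambda^x\le Ct^{-2}$. By \eqref{eq:newton}, $F_n=t_n^{-1/(8K)}/|x_n|$ satisfies $\EE_nF_{n+1}\le F_n$ for large $n$. So $F_n$ is bounded, which contradicts the supposed bound on $R$.

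Therefore $R>3t^{-1/(2K)}$, and with it $G\ge2t^{-1/(2K)}$, infinitely often. Lemma \ref{lem:barrier}(2) applies to $G$ with $b=1$ and $q=1/(2K)$, because $k>4K$. It gives $G\ge t^{-1/(2K)}/2$ eventually, so $n^\delta G\to\infty$. Now \eqref{eq:clockbar} and the last assertion of that lemma give $G\ge t^{-1/k}/64$ eventually. This proves \eqref{eq:clock}.

Finally $D_Y\ge2H^{-1}t^{-\theta}Y^2$ and $\theta+\delta<1$. So Lemma \ref{lem:barrier}(1) applies to $Y$ with $b=1$ and $q=\delta$. \done

Call block $j$ \emph{free} if $j$ is odd and $\gamma\le\gamma_j$, or if $j$ is even and $\gamma\ge\gamma_j$.

\begin{prop}\label{prop:free}
For a free block, $Q\ge t_n^{-\eta}/2$ for all large $n$.
\end{prop}
\textbf{Proof:} By \eqref{eq:drifts} and $\eta K=4$, Lemma \ref{lem:barrier}(2) applies to $Q$ with $b=1$ and $q=\eta$. So it suffices to show that $Q\ge2t^{-\eta}$ infinitely often. If this fails, then Lemma \ref{lem:clock} and $\eta<\delta$ give
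\begin{equation}\label{eq:smallZ}
Z\le3t_n^{-\eta}\quad\text{and hence}\quad Z^K\le Ct_n^{-4},\qquad\text{for all large }n.
\end{equation}
We show that \eqref{eq:smallZ} has probability zero.

\medskip\noindent\emph{Even block, $\gamma\ge\gamma_j$.} Let $\bar Y=t^{1-\theta}Y$. We have $a_nt_n^{2-\theta}\le9$. For $\gamma=\gamma_j$ this follows from $2-\theta=\gamma_j/(1-\gamma_j)\le2$ and $t_n\le3n^{1-\gamma_j}$, and both $a_n$ and $t_n$ decrease as $\gamma$ increases. From $\EE_nY_{n+1}\le Y-ahY^2+6a^2$ and \eqref{eq:clock} we get
$$\EE_n\bar Y_{n+1}\le\bar Y+\frac at\Bigl(\bar Y+108-\frac{\bar Y^2}H\Bigr).$$
By \eqref{eq:newton}, \eqref{eq:clock} and \eqref{eq:smallZ},
$$\EE_n\frac1{|z_{n+1}|}\le\frac1{(1-a\lambda^z)|z|}\le\Bigl(1+\frac at\bigl(2c_*H\bar Y+o(1)\bigr)\Bigr)\frac1{|z|}.$$
Put $F_n=t_n^{-\eta/4}(A+\bar Y_n)/|z_n|$. The noises of $y$ and $z$ are independent, so \eqref{eq:Ac} gives, for large $n$,
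$$\EE_nF_{n+1}\le F_n\exp\Bigl\{\frac at\Bigl(-\frac\eta4+\frac\eta6+o(1)\Bigr)\Bigr\}\le F_n.$$
By Lemma \ref{lem:super}, $F_n$ is bounded. So $t^{\eta/2}Z$ is bounded away from zero, which contradicts \eqref{eq:smallZ}.

\medskip\noindent\emph{Odd block, $\gamma\le\gamma_j$.} Since $\gamma<2/3$, \eqref{eq:smallZ} implies $Z^K\le a_n$ eventually. Fix a large $n_0$. Let $\tau$ be the first $n\ge n_0$ at which $X_n\notin\N$, or $Z^K>a_n$, or \eqref{eq:clock} fails. It suffices to show that $\PP(\tau=\infty,\ X_n\to0)=0$.

Let $n_0\le n<\tau$, and put $Y'=(1-a\lambda^y)^2Y$ and $Z'=(1-a\lambda^z)^2Z$. Then
$$Y'\le Y,\qquad Z'-Y'\ge Q+2ahY^2-3a^2.$$
For $\epsilon>0$ define
$$p_n=s_n+\epsilon,\qquad F_n=\frac1{p_n}\exp\Bigl(-\frac{Q_n}{2p_n}\Bigr),\qquad\beta=\frac{a_n^2}{p_n}\le\frac1n.$$
Since $p_{n+1}=(1-\beta)p_n$, a Gaussian integral gives
$$\EE_nF_{n+1}=\frac{(1-\beta)^{(m-1)/2}}{p_n(1-2\beta)^{1/2}}\exp\Bigl(-\frac{Z'}{2p_n}+\frac{Y'}{2p_n(1-2\beta)}\Bigr).$$
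Therefore
$$\log\frac{\EE_nF_{n+1}}{F_n}\le\beta\Bigl(4-\frac m2+\frac{2Y}{p_n}-\frac{hY^2}a\Bigr)\le\beta\Bigl(4-\frac m2+\frac a{hs_n^2}\Bigr).$$
By \eqref{eq:clock} and $\gamma\le\gamma_j$,
$$\frac a{hs_n^2}\le3Hn^{\theta(1-\gamma)-(2-3\gamma)}\le3H.$$
As $m=6H+8$, the process $F_{n\wedge\tau}$ is a supermartingale. On $\{\tau=\infty,\ X_n\to0\}$ it tends to $1/\epsilon$. By Fatou's lemma,
$$\PP(\tau=\infty,\ X_n\to0\mid\mathscr F_{n_0})\le\epsilon F_{n_0}\le\frac{\epsilon}{s_{n_0}}\exp\Bigl(\frac{|Q_{n_0}|}{2s_{n_0}}\Bigr).$$
Letting $\epsilon\to0$ finishes the proof. \done

\noindent\textbf{Proof of Theorem \ref{thm:polyN}:} By Lemma \ref{lem:u} we may assume $\gamma>\gamma_0$. Since $\gamma\notin S$, every pair $\{2i-1,2i\}$ contains a free block. Choose one from each pair. For the chosen blocks let $\hat Q_j=Q_j+\zeta_n$, where $\zeta_n$ is the remainder that Lemma \ref{lem:noise} gives for $Q_j$. By Proposition \ref{prop:free}, $\hat Q_j=(1+o(1))Q_j>0$. Let $\mu_n$ be the smallest of the $\hat Q_j$, so that $\mu_n>0$ for large $n$ and $\mu_n\to0$.

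For each chosen block $e_jZ_j\ge(\mu_n/2)^{NJ}$. So by \eqref{eq:drifts} the increment of $\hat Q_j$ is at least
$$2a_n\bigl[(\mu_n/2)^{NJ}-(4\hat Q_j)^{K+1}\bigr].$$
If $\hat Q_j\le2\mu_n$, this is nonnegative for large $n$, because $K+1>NJ$. If $\hat Q_j>2\mu_n$, it is at least $-\hat Q_j/2$. In both cases the new value of $\hat Q_j$ is at least $\mu_n$. Thus $\mu_n$ is eventually positive and nondecreasing, which contradicts $\mu_n\to0$. \done

\subsection{Analysis of $X_n$ when $\gamma\in S$}

\begin{thm}\label{thm:polyC}
If $\gamma_{2i-1}<\gamma<\gamma_{2i}$ for some $i$, then $\PP(X_n\to0)>0$.
\end{thm}

We will confine the process to a shrinking region. Let $q=(1-\theta_{2i-1})/2$, and fix $0<b_-<1/2$ and $b_+>4$ with
$$12Hb_-^2\le q/2,\qquad b_+^2\ge8Hq.$$
For block $2i$, put
$$f=Q^2+Y^2/c_*,\qquad F_n=f/(na_n^2)^2,\qquad\epsilon_0=c_*/(1+c_*).$$
Note that $f\asymp(Y+Z)^2$ and $\epsilon_0f\le(Y+Z)^2$.

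Start at a large time $n_0$, from the open set on which $t^{1/k}R\in(\frac12,1)$, $t^{1/(l-1)}u\in(1,2)$, $t^{q}y_{2i-1}\in(1,2)$, and all other coordinates are less than $1/n_0$ in absolute value. Let $\tau$ be the first time at which one of the following fails:
\begin{enumerate}
\item[(A)] $X_n\in\N$, and \eqref{eq:clock} holds;
\item[(B)] in block $2i-1$, $\ b_-t_n^{-q}/2\le y\le2b_+t_n^{-q}$ and $|z|\le y/2$;
\item[(C)] in block $2i$, $\ F_n\le\epsilon_0$.
\end{enumerate}
Before time $\tau$, both of these blocks have $Y+Z\le t_n^{-\delta}$. Since $(N-1)\delta=3$, it follows that
\begin{equation}\label{eq:smallrates}
e_j\le t_n^{-2}\ \text{ for all }j,\qquad Y_j^{K-1}+Z_j^K\le t_n^{-2}\ \text{ for }j\in\{2i-1,2i\}.
\end{equation}
Below, $o(1)$ refers to $n_0\to\infty$, uniformly in $n\geq n_0$ and in the starting point.

\begin{lemma}\label{lem:AB}
With probability $1-o(1)$, (A) and (B) hold at all finite times $n\le\tau$.
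\end{lemma}
\textbf{Proof:} The inequality $\gamma>\gamma_{2i-1}$ says that $q(1-\gamma)<\gamma-1/2$. Choose $\delta'>\delta$ between these two numbers. We work on the event that the remainders of Lemma \ref{lem:noise} are at most $n^{-\delta'}$ for all $n\ge n_0$, for the coordinate functions and for $R$, $G$ and $U=|X|^2-u^2$. This event has probability $1-o(1)$.

The bounds \eqref{eq:clock} hold up to time $\tau$ by \eqref{eq:clockbar}. By \eqref{eq:smallrates}, $D_U\ge-2t^{-2}$. Since $\sum_{n\ge n_0}a_nt_n^{-2}=o(1)$, we get $U=o(1)$. The drift of $u$ is nonpositive, so $u\le o(1)$. Lemma \ref{lem:barrier}(2), with exponent $1/(l-1)$ and a small constant $b$, keeps $u$ positive. It applies because $\gamma>\gamma_0$ gives $(1-\gamma)/(l-1)<\delta$. This proves (A).

In block $2i-1$, before time $\tau$, the product $t\,hY$ is bounded away from zero and $4Z\le Y$. So \eqref{eq:smallrates} gives
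$$hY\le\lambda^y\le(2+o(1))hY,\qquad\lambda^z\ge(4-o(1))hY\ge\tfrac32\lambda^y.$$
In particular $H^{-1}(t^qy)^2\le t\lambda^y\le3H(t^qy)^2$. The bounds on $y$ now follow from the two parts of Lemma \ref{lem:barrier}, with $b=b_+$ and $b=b_-$.

Let $\hat y$ and $\hat z$ be $y$ and $z$ plus their remainders, which are $o(y)$. Their increments are $-a\lambda^yy$ and $-a\lambda^zz$. Whenever $|\hat z|\ge\hat y/4$,
$$|\hat z_{n+1}|\le\bigl(1-(1-o(1))a\lambda^z\bigr)|\hat z_n|,\qquad\hat y_{n+1}\ge\bigl(1-(1+o(1))a\lambda^y\bigr)\hat y_n,$$
so the ratio $|\hat z|/\hat y$ decreases. This ratio starts at $o(1)$ and changes by $o(1)$ at each step. Hence it stays below $1/3$, and $|z|\le y/2$. This proves (B). \done

\begin{lemma}\label{lem:C}
There is $\varpi>0$ such that $\EE_nF_{n+1}\le F_n+Cn^{-1-\varpi}$ for $n_0\le n<\tau$.
\end{lemma}
\textbf{Proof:} We work in block $2i$. The terms of $\lambda^y$ and $\lambda^z$ that contain $h$ contribute to the derivative of $f$ along the mean flow the amount
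$$4hQY^2-\frac4{c_*}hY^2(Y+c_*Z)=-4\Bigl(1+\frac1{c_*}\Bigr)hY^3.$$
By \eqref{eq:smallrates}, the other terms contribute $O(t^{-2}(Y+Z)^2)$. Since $\dim y=6$ and $\dim z=3$, the Laplacian of $f$ is given by
$$\tfrac12\Delta f=-2Z+(10+16/c_*)Y.$$
As $f$ is a homogeneous quartic, $\EE f(w+a\xi)=f(w)+\frac{a^2}2\Delta f(w)+Ca^4$. We apply this at the point $w$ reached by the drift step, and obtain
$$\EE_nf_{n+1}\le f-4ahY^3+a^2(CY-2Z)+C\bigl[(at^{-2}+a^2)(Y+Z)^2+a^3(Y+Z)+a^4\bigr].$$
By (C), $Y+Z\le Cna^2$, and also $na\asymp t$. So the first two terms in the bracket are $o(a^2(Y+Z))$. Maximizing $Ca^2Y-4ahY^3$ over $Y$, we get
$$\EE_nf_{n+1}\le f-a^2(Y+Z)+Ca^2\sqrt{a/h}+Ca^4.$$
By \eqref{eq:clock}, $\sqrt{a/h}\le Cn^{-\varpi}\,na^2$, where
$$2\varpi=(2-3\gamma)-\theta_{2i}(1-\gamma)\in(0,1).$$
This is where $\gamma<\gamma_{2i}$ is used. The normalizing factor $(na_n^2)^{-2}=n^{4\gamma-2}$ grows by a factor at most $1+1/n$ per step. Hence
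$$\EE_nF_{n+1}\le F_n+\frac1n\Bigl(F_n-\frac{Y+Z}{na^2}+Cn^{-\varpi}\Bigr).$$
Finally, $(Y+Z)/(na^2)\ge\sqrt{\epsilon_0F_n}\ge F_n$ by (C). \done

\noindent\textbf{Proof of Theorem \ref{thm:polyC}:} By Lemma \ref{lem:C}, the process $F_n+C\sum_{n'\ge n}(n')^{-1-\varpi}$, stopped at $\tau$, is a nonnegative supermartingale. Its initial value is $o(1)$. So (C) fails at time $\tau$ with probability $o(1)$. Together with Lemma \ref{lem:AB}, this gives $\PP(\tau=\infty)=1-o(1)$. On $\{\tau=\infty\}$ the process stays in $\N$, and by Lemma \ref{lem:conv} it converges to the origin. \done

Lemma \ref{lem:algebra} and Theorems \ref{thm:polyN} and \ref{thm:polyC} prove Theorem \ref{thm:poly}.

\end{document}
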